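\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\dd{\mathrm{d}}
\def\GL{\mathrm{GL}}
\def\calD{\mathcal{D}}
\def\calN{\mathcal{N}}
\def\calR{\mathcal{R}}
\def\calO{\mathcal{O}}
\def\fV{\mathfrak{V}}
\def\fJ{\mathfrak{J}}
\def\ft{\mathfrak{t}}
\def\fs{\mathfrak{s}}

\title{On the number of variables needed to express the $f$-divergences between multivariate normal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $f$-divergence between two normal distributions with a common covariance matrix is a function of one variable, their Mahalanobis distance.
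In dimension $d$, affine invariance leaves $d$ variables when the means agree, and $2d$ variables in general.
We first prove that for $d\geq 2$ these two numbers cannot be lowered for the total variation distance: no finite formula made of algebraic operations and arbitrary smooth functions of fewer than $d$, respectively $2d$, variables represents it.
Second, we prove the same for the Jensen-Shannon divergence and for every generator with a non-terminating power-logarithmic expansion at infinity.
For analytic generators with a convergent expansion this gives a dichotomy: either the divergence is a finite combination of $\alpha$-divergences and their derivatives in $\alpha$, and has an elementary formula, or it needs all $d$, respectively $2d$, variables.
\end{abstract}

\section{Introduction}

Let $f:(0,\infty)\to\bbR$ be convex with $f(1)=0$.
The $f$-divergence~\cite{Csiszar,AliSilvey} between two positive probability densities on $\bbR^d$ is
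$$
I_f(p:q):=\int p(y)\, f\left(\frac{q(y)}{p(y)}\right)\dd y .
$$
It does not change when the same invertible affine map is applied to both distributions.
For two normal distributions $N(\mu_1,\Sigma_1)$ and $N(\mu_2,\Sigma_2)$ this leads to three reductions:
\begin{enumerate}
\item[R1.] If $\Sigma_1=\Sigma_2$, then $I_f$ is an increasing function of the Mahalanobis distance.
\item[R2.] If $\mu_1=\mu_2$, then $I_f$ is a function of the $d$ eigenvalues of $\Sigma_2\Sigma_1^{-1}$.
\item[R3.] In general, $I_f$ is a function of $2d$ variables: these eigenvalues, and the coordinates of the standardized mean difference in an eigenbasis.
\end{enumerate}
R1 and R2 are due to Ali and Silvey~\cite{AliSilvey}.
Nielsen and Okamura extended them to spherical standard densities~\cite{NO22}, and later described the maximal invariant behind R3~\cite{NO26}.

As explained in~\cite{NO22}, R1 makes the lack of a closed form harmless in a location family.
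One function of one variable can be tabulated once and for all, and divergences can be compared exactly without evaluating it.
One would like the same in cases R2 and R3.
The Kullback-Leibler and Hellinger divergences do break up into algebraic operations and functions of one variable.
But no closed form is known for the total variation distance~\cite[Section~4]{NO22} or for the Jensen-Shannon divergence~\cite{MinhNielsen}.
For the former there are two-sided bounds~\cite{DMR} and approximation algorithms~\cite{BFS}.

We ask whether these divergences can be assembled from functions of fewer variables than R2 and R3 provide.
We allow \emph{any} smooth functions, named or not, nested in any finite way.
The answer is in Table~\ref{tab:main}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llccc}
$f$-divergence & Generator $f(u)$ & $\Sigma_1=\Sigma_2$ & $\mu_1=\mu_2$ & General\\ \hline\hline
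Kullback-Leibler & $-\log u$ & $1$ & $1$ & $1$\\
Squared Hellinger & $(\sqrt u-1)^2$ & $1$ & $1$ & $1$\\
Pearson $\chi^2$ & $(u-1)^2$ & $1$ & $1$ & $1$\\ \hline
Total variation & $\frac12|u-1|$ & $1$ & $d$ & $2d$\\
Jensen-Shannon & $\frac u2\log u-\frac{1+u}{2}\log\frac{1+u}{2}$ & $1$ & $d$ & $2d$\\
Le Cam & $(u-1)^2/(u+1)$ & $1$ & $d$ & $2d$\\ \hline
\end{tabular}
\caption{The least $k\geq1$ such that the divergence between $d$-variate normal distributions, $d\geq2$, has a finite formula in algebraic operations and smooth functions of $k$ variables. The lower bounds $d$ and $2d$ are proved in this paper.}\label{tab:main}
\end{table}

Our contributions are the following:
\begin{itemize}
\item The total variation distance needs all $d$ variables in case R2 and all $2d$ variables in case R3 (Theorem~\ref{thm:tv}).
Hence no finite list of special functions gives a closed form in all dimensions.
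\item The same holds for every generator with a non-terminating power-logarithmic expansion.
Among analytic generators with a convergent expansion, we determine those for which any reduction exists (Theorem~\ref{thm:f}).
\item In cases R2 and R3, no quantity given by such a reduced formula can play the role of the Mahalanobis distance in exact comparisons of total variation distances or Jensen-Shannon divergences (Corollary~\ref{cor:compare}).
\end{itemize}
These statements concern exact finite formulas.
They do not restrict infinite series, integrals depending on all the parameters, or numerical methods.

Our question is a smooth form of Hilbert's thirteenth problem.
Some regularity is necessary, since every continuous function on a cube is a superposition of addition and continuous functions of one variable~\cite{Kolmogorov}.
Ostrowski~\cite{Ostrowski} proved that $\sum_j u^j/j^s$ is not a superposition of algebraic functions and analytic functions of one variable, by showing that it satisfies no algebraic differential equation.
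That method is not available for the total variation distance, which does satisfy such equations.
Within Beloshapka's theory of analytic complexity~\cite{Bel07}, Stepanova~\cite{Stepanova} constructed differentially algebraic functions that are not superpositions, and Beloshapka~\cite{Bel26} treated generic solutions of linear systems with constant coefficients.
Here the function is prescribed.

The proof perturbs a hypothetical formula by derivations, an idea in the spirit of~\cite{VH}.
The derivations that leave one constituent function unchanged form an ideal of a Lie algebra.
By taking commutators we find a derivation that leaves all constituents unchanged but changes the divergence.
The use of K\"ahler differentials follows Ax~\cite{Ax}, derivations that respect given functions appear in Wilkie~\cite{Wilkie}, and the connection form is used as in~\cite{BCFN}.

Section~\ref{sec:sup} defines superpositions and the Lie algebra.
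Section~\ref{sec:sys} studies a linear differential system attached to a pair of normal densities.
Section~\ref{sec:tv} treats the total variation distance, and Section~\ref{sec:f} the other $f$-divergences.

\section{Superpositions and their variations}\label{sec:sup}

\subsection{Superpositions}

\begin{definition}
Let $O\subset\bbR^n$ be open and nonempty, and let $k\geq1$.
A function on $O$ is a \emph{superposition of order $k$} if it is the last term of a finite sequence of $C^\infty$ functions on $O$, each of which is
\begin{enumerate}
\item[(a)] a constant, a coordinate, or a sum, product or quotient of earlier terms; or
\item[(b)] a root of a monic polynomial whose coefficients are earlier terms; or
\item[(c)] $\phi(a_1,\dots,a_k)$, where $a_1,\dots,a_k$ are earlier terms and $\phi$ is any $C^\infty$ function defined near their values.
\end{enumerate}
\end{definition}

Complex-valued terms and holomorphic $\phi$ may be allowed too, with no change in the proofs.
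Determinants, traces, inverses and simple eigenvalues of matrices of any size are covered by (a) and (b).

\subsection{A differential field}

Let $t=(t_1,\dots,t_n)$ be the coordinates, put $D_j=\partial/\partial t_j$, and fix $t^0\in O$.
We replace each smooth function by its Taylor series in $\bbC[[t-t^0]]$.
By Kolchin~\cite{Kolchin} (see also~\cite{McGrail}), the fraction field of this ring has an extension $U$ with commuting derivations $D_1,\dots,D_n$ such that:
\begin{itemize}
\item the elements killed by all $D_j$ are the complex numbers;
\item every finite system of differential polynomial equations and inequations over $U$ that has a solution in a differential field extension of $U$ has one in $U$.
\end{itemize}
In particular $U$ is algebraically closed.
Let $\calD=U[D_1,\dots,D_n]$ be the Noetherian ring of linear differential operators.
A \emph{solution} of a left $\calD$-module $M$ is a $\calD$-linear map $M\to U$.

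\begin{lemma}\label{lem:inj}
Every solution of a submodule of $M$ extends to $M$.
For every nonzero $\omega\in M$, some solution of $M$ does not vanish at $\omega$.
\end{lemma}

\begin{proof}
Suppose first that $M$ is finitely generated and contains $U$ as a submodule.
In the symmetric algebra of $M$, identify $1\in M$ with the unit.
The result is a polynomial ring over $U$ on which the $D_j$ act as commuting derivations, so $M$ embeds in a differential field extension of $U$.
Since $M$ is finitely presented, it has a solution that is the identity on $U$ and is nonzero at any prescribed nonzero element.

If $\varphi$ is a solution of a left ideal $\mathcal{I}$, apply this to $(U\oplus\calD)/\{(\varphi(L),-L):L\in\mathcal{I}\}$ to extend $\varphi$ to $\calD$.
Baer's criterion gives the first claim.
For the second, apply the previous paragraph to $U\oplus\calD\omega$, and extend from $\calD\omega$ to $M$.
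\end{proof}

If $\dim_U M$ is finite, the solutions therefore span the dual of $M$, and so form a complex vector space of dimension $\dim_U M$.

\subsection{The Lie algebra of variations}

A \emph{variation} is a $\bbC$-linear derivation $\delta$ of $U$ that commutes with all $D_j$ and kills all $t_j$.
The variations form a complex Lie algebra $\fV$.

Let $\Omega_{U/F}$ be the space of K\"ahler differentials of $U$ over a subfield $F$.
Elements of $U$ are algebraically independent over $F$ exactly when their differentials are linearly independent.
The space $\Omega_{U/\bbC}$ is a $\calD$-module under the Lie derivative $D_j(u\,\dd v)=D_ju\,\dd v+u\,\dd(D_jv)$.
The submodule
$$
\calN:=\{\omega\in\Omega_{U/\bbC}:\ \omega(D_1)=\dots=\omega(D_n)=0\}
$$
is a complement of the span of the $\dd t_j$.
The map sending $\delta$ to $\omega\mapsto\omega(\delta)$ identifies $\fV$ with the solutions of $\calN$.

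Call a tuple $a=(a_1,\dots,a_k)$ in $U$ \emph{free} if the gradients $Da_l=(D_ja_l)_j$ are linearly independent over $U$.
Let $C_a$ be the field of all $u\in U$ such that $Du=\sum_{l\leq k}u_l\,Da_l$ for some $u_l\in U$.
We think of $C_a$ as the functions of $a$. Put
$$
\fV_a:=\Big\{\delta\in\fV:\ \delta u=\sum_{l\leq k}u_l\,\delta a_l\ \text{ for all } u\in C_a\Big\}.
$$

\begin{lemma}\label{lem:ideal}
$\fV_a$ is an ideal of $\fV$.
If $\omega\in\calN$ vanishes on $\fV_a$, then its image in $\Omega_{U/C_a}$ is zero.
\end{lemma}

\begin{proof}
Complete $a$ to a free tuple of length $n$, and let $\partial_1,\dots,\partial_n$ be the $U$-linear combinations of the $D_j$ with $\partial_la_m=1$ for $l=m$ and $0$ otherwise.
They commute, $C_a$ is the common kernel of $\partial_{k+1},\dots,\partial_n$, and $u_l=\partial_lu\in C_a$ for $u\in C_a$.
For $\delta\in\fV$ put
\begin{equation}\label{eq:deltaa}
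\delta^a:=\delta-\sum_{l\leq n}(\delta a_l)\,\partial_l .
\end{equation}
This is the only derivation that kills all $a_l$ and is congruent to $\delta$ modulo $\sum_jUD_j$.
It normalizes $\sum_jUD_j$.
Hence $[\delta^a,\partial_l]=0$ and $[\delta_1^a,\delta_2^a]=[\delta_1,\delta_2]^a$.
So $\delta^a$ preserves $C_a$, and $\fV_a$ is the kernel of the Lie homomorphism $\delta\mapsto\delta^a|_{C_a}$.

For $u\in C_a$ let $\omega_u=\dd u-\sum_{l\leq k}u_l\,\dd a_l\in\calN$.
A direct computation gives $D_j\omega_u=\sum_{l\leq k}(D_ja_l)\,\omega_{u_l}$.
So the $\omega_u$ span a submodule $\calN_a$, and $\fV_a$ is the space of solutions of $\calN/\calN_a$.
By Lemma~\ref{lem:inj}, a form vanishing on $\fV_a$ lies in $\calN_a$, which maps to zero in $\Omega_{U/C_a}$.
\end{proof}

\begin{lemma}\label{lem:sup}
If $E$ is a superposition of order $k$, there are free tuples $a^1,\dots,a^N$ of length at most $k$ such that $\delta E=0$ for all $\delta\in\fV_{a^1}\cap\dots\cap\fV_{a^N}$.
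\end{lemma}

\begin{proof}
For each term $u=\phi(a_1,\dots,a_k)$ take a maximal free subtuple $a$ of its arguments.
By the chain rule $u\in C_a$, so any $\delta\in\fV_a$ that kills the arguments kills $u$.
A term of type (a) or (b) is algebraic over $\bbC(t)$ and the earlier terms, so any variation that kills those kills it.
Now use induction along the sequence.
\end{proof}

\section{The differential system of a pair of normal densities}\label{sec:sys}

\subsection{Canonical pairs}

From now on $d\geq2$.
We consider pairs with $\Sigma_2-\Sigma_1$ positive definite.
A formula for all pairs, even a piecewise one, would have to hold on an open set of these.
By affine invariance we take $p=N(0,I)$ and $q=N(\mu,\mathrm{diag}(\lambda_1,\dots,\lambda_d))$ with $\lambda_i>1$, and we put $m_i=\mu_i^2/(2(\lambda_i-1))$.
Two cases are treated together:
\begin{itemize}
\item the \emph{scale family}: $n=d$, $m=0$, and $t=\lambda\in\Theta:=(1,\infty)^d$;
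\item the \emph{full family}: $n=2d$, and $t=(\lambda,m)\in\Theta:=(1,\infty)^d\times(0,\infty)^d$.
\end{itemize}
Write $E_f(t):=I_f(p:q)$.
The means and covariances of any fixed affine image of $(p,q)$ are algebraic functions of $t$.
So a superposition in the entries of $\mu_1,\Sigma_1,\mu_2,\Sigma_2$ gives locally a superposition of the same order in $t$.

Put
$$
b_i=\frac1{\lambda_i-1},\quad c_i=m_ib_i(1+b_i),\quad h=\sum_im_i(1+b_i),\quad \ell=\frac12\sum_i\log\lambda_i,\quad x=\ell+\sum_im_i .
$$
The number $x>0$ is the maximum of $\log(p/q)$.
The skew Bhattacharyya coefficient $\rho_\alpha=\int p^\alpha q^{1-\alpha}$ equals
\begin{equation}\label{eq:rho}
\rho_\alpha=\prod_{i=1}^d\frac{\lambda_i^{\alpha/2}}{(1+\alpha/b_i)^{1/2}}\exp\frac{m_i\alpha(\alpha-1)}{\alpha+b_i}
= e^{\alpha x-h}\prod_{i=1}^d\Big(\frac{b_i}{\alpha+b_i}\Big)^{1/2}\exp\frac{c_i}{\alpha+b_i}.
\end{equation}

\subsection{The system}

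Let $K_0=\bbC(t)$ and $K=K_0(\ell)=K_0(x)$, and let $\bar K\subset U$ be the algebraic closure of $K$.
The logarithm $\ell$ is transcendental over $K_0$. Put
$$
P=\prod_i(\alpha+b_i),\qquad \gamma=\frac1{\alpha(1-\alpha)},\qquad \calR=K[\alpha,1/P],\qquad \tilde\calR=\calR[\gamma].
$$
For a derivation $\partial$ of $K$ over $\bbC$, extended by $\partial\alpha=0$, let $\nabla_\partial=\partial+\partial\log\rho_\alpha$.
The logarithmic derivative is computed from the last expression in~\eqref{eq:rho}, and lies in $\calR$.
We write $\nabla_j$ when $\partial=D_j$, and $\nabla_x$ when $\partial$ is the derivation $\partial/\partial x$ of $K_0(x)$ over $K_0$.
We define $\nabla_\alpha$ in the same way. Thus
$$
\nabla_x=\frac{\partial}{\partial x}+\alpha,\qquad
\nabla_\alpha=\frac{\partial}{\partial\alpha}+x-\sum_i\Big(\frac{e_i}{2}+c_ie_i^2\Big),\qquad e_i:=\frac1{\alpha+b_i}.
$$
The operators $\nabla_j,\nabla_x,\nabla_\alpha$ commute.
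The first expression in~\eqref{eq:rho} shows that
\begin{equation}\label{eq:div}
D_j\log\rho_\alpha\in\alpha(\alpha-1)\,K_0[\alpha,1/P].
\end{equation}

All $\nabla_\partial$ act on the quotients
$$
H:=\calR/\nabla_\alpha\calR,\qquad \tilde H:=\tilde\calR/\nabla_\alpha\tilde\calR,
$$
which represent the integrals $\int R\rho_\alpha\,\dd\alpha$ modulo integration by parts.
The operator $\nabla_\alpha$ keeps the degree at infinity.
It raises the order of a pole at $-b_i$ by one in the scale family, and by two in the full family.
Hence $\dim_KH=n$, with basis $(e_i)$ in the first case and $(e_i,e_i^2)$ in the second.
Also $\nabla_\alpha$ raises the order of a pole at $0$ or $1$ by one, so $H\subset\tilde H$ and $\gamma\notin H$.

Now substitute $s=x\alpha-h$, $z_i=xb_i+h$ and $w_i=xc_i$.
Let $\zeta=z$ in the scale family and $\zeta=(z,w)$ in the full family; below, $w$ is to be ignored in the scale family.
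We have
$$
\rho_\alpha\,\dd\alpha=\chi\,e^{\Phi(s)}\prod_i(s+z_i)^{-1/2}\,\dd s,\qquad \Phi(s)=s+\sum_i\frac{w_i}{s+z_i},\qquad \chi^2=x^{d-2}\prod_ib_i .
$$
Take as basis of $H\otimes\bar K$ the functions $\chi^{-1}(s+z_i)^{-1}$, together with $\chi^{-1}(s+z_i)^{-2}$ in the full family.
Differentiating at fixed $\alpha$ or at fixed $s$ gives the same result modulo exact forms.
So $\nabla_\partial$ multiplies the column of basis vectors by $A(\partial)$, where $A=A(\zeta)$ is an $n\times n$ matrix of rational one-forms in $\zeta$ alone.
Since $[\nabla_\partial,\nabla_{\partial'}]=\nabla_{[\partial,\partial']}$, and by translating $s$, we get
\begin{equation}\label{eq:A}
\dd A=A\wedge A,\qquad A(z_1+\tau,\dots,z_d+\tau,w)=A(z,w)-\dd\tau\, I .
\end{equation}
This is a form of the known differential system for the Bingham and Fisher-Bingham normalizing constants~\cite{SeiKume,Nakayama}.

\begin{lemma}\label{lem:basic}
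(i) For every $\kappa\in\bbC$, the tuple $(z_1-\kappa\ell,\dots,z_d-\kappa\ell,w)$ is free.

(ii) Let $r$ be a constant and $\zeta^\circ=(z/r,w/r^2)$.
After the basis vectors are multiplied by powers of $r$, we have a finite expansion
$$
A=rA_1(\zeta^\circ)+A_0(\zeta^\circ)+r^{-1}A_{-1}(\zeta^\circ)+\cdots
$$
with rational coefficients.
For every nonzero tangent vector $v$ with entries in an extension of the field $\bbC(\zeta^\circ)$ of rational functions, the matrix $A_1(v)$ is not nilpotent.
\end{lemma}

\begin{proof}
(i) The Jacobian determinant is a polynomial in $\ell$ over $K_0$.
Its coefficient of $\ell^n$ is the Jacobian determinant of $b$, respectively $(b,c)$, which is nonzero.

(ii) In the scale family, call the basis vectors $\epsilon_i$.
Partial fractions and~\eqref{eq:A} give
$$
\nabla\epsilon_i=-\epsilon_i\,\dd z_i-\frac12\sum_{j\neq i}(\epsilon_i-\epsilon_j)\,\dd\log(z_i-z_j),
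$$
so $A_1(v)=-\mathrm{diag}(v)$.

In the full family put $s=r\sigma$.
Then $\Phi=r\Phi^\circ$ with $\Phi^\circ=\sigma+\sum_iw_i^\circ/(\sigma+z_i^\circ)$.
Every rational function $R$ with poles among the $-z_i^\circ$ and $\infty$ is uniquely $R_0+R_1\partial_\sigma\Phi^\circ$, where $R_1$ is of the same kind and $R_0$ is a combination of the $(\sigma+z_i^\circ)^{-1}$ and $(\sigma+z_i^\circ)^{-2}$.
Integration by parts gives
$$
R\equiv R_0-r^{-1}\Big(\partial_\sigma-\frac12\sum_i\frac1{\sigma+z_i^\circ}\Big)R_1 .
$$
Repeating this lowers the degree of the polynomial part and all pole orders above two, so the process ends.
It follows that $A_1(v)$ is multiplication by the derivative $v\Phi^\circ$, in the algebra of these rational functions modulo $\partial_\sigma\Phi^\circ$.
Now $v\Phi^\circ$ is a nonzero combination of the basis functions.
The algebra has no nonzero nilpotents, because $\partial_\sigma\Phi^\circ$ generically has $2d$ simple zeros: for small $w^\circ$ they are near $-z_i^\circ\pm\sqrt{w_i^\circ}$.
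\end{proof}

\subsection{Irreducibility}

The next lemma follows the Fourier transform arguments of Katz~\cite{Katz}.
For the differential Galois correspondence we refer to~\cite{vdPS}.

\begin{lemma}\label{lem:irr}
(i) Every nonzero $\nabla_x$-stable subspace of $\tilde H$ contains $H$.

(ii) The only $\nabla_x$-stable subspaces of $H\otimes\bar K$ are zero and the whole space.
\end{lemma}

\begin{proof}
(i) Let $M$ be such a subspace, and let $M_0$ be the set of $R\in K_0[\alpha,1/P,\gamma]$ whose class $[R]$ lies in $M$.
The operator $\partial^\sharp=\nabla_\alpha-x$ does not involve $x$.
For $R$ with coefficients in $K_0$ we have
$$
x[R]=-[\partial^\sharp R],\qquad \nabla_x[R]=[\alpha R].
$$
Clearing denominators in $x$ and using the first identity shows that $M_0\neq0$.
By both identities, $M_0$ is a $K_0[\alpha]$-module stable under $\partial^\sharp$.
The operator $\partial^\sharp$ lowers the order of vanishing at $-b_i$ of every nonzero rational function, since either $c_i\neq0$ or the leading coefficient is multiplied by a half-integer.
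At any other point it lowers every positive order.
So the orders of the elements of $M_0$ are unbounded below at each $-b_i$, and $M_0$ has no common zero.
Hence $M_0\supset K_0[\alpha,1/P]$.

(ii) The proof of (i) remains valid over the algebraic closure of $K_0$, which we identify with $\bbC$ as an abstract field.
So $(H,\nabla_x)$ becomes an irreducible differential system over $\bbC(x)$. Explicitly,
$$
\nabla_xe_i=-b_ie_i+\frac1x\sum_j\Big(\frac{e_j}2+c_je_j^2\Big),\qquad \nabla_xe_i^2=e_i-b_ie_i^2 ,
$$
where the second equation is needed only in the full family.
The matrix is $B_0+B_1/x$, where $B_1$ has rank one and trace $d/2$.
So the monodromy around $0$ has trace $n-1+(-1)^d$, which is nonzero for $d\geq2$.

Let $G$ be the differential Galois group and $G^\circ$ its identity component.
The only finite singularity is $0$, and a single-valued algebraic function is rational.
So $G/G^\circ$ is cyclic, generated by the monodromy.
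By Clifford's theorem, the solution space is a direct sum of pairwise non-isomorphic irreducible representations of $G^\circ$, permuted cyclically by the monodromy.
If there were more than one, the trace would be zero.
So $G^\circ$ is irreducible, which is the claim.
\end{proof}

\subsection{No algebraic solutions along curves}

The system has no algebraic fundamental matrix along an algebraic curve through the generic point, even up to a power of a function.

\begin{lemma}\label{lem:curve}
Let $\bbC\subset F_0\subset F$ be fields, with $F$ finitely generated of transcendence degree one over $F_0$.
Let $\zeta\in F^n$ have entries that are algebraically independent over $\bbC$ and not all algebraic over $F_0$.
Then there are no $Y\in\GL_n(F)$, $u\in F\setminus\{0\}$ and $\kappa\in\bbC$ with
$$
\dd Y=\big(A(\zeta)+\kappa\,\dd u/u\big)\,Y\quad\text{in }\Omega_{F/F_0}.
$$
\end{lemma}

\begin{proof}
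Suppose they exist.
We may assume that $F_0$ is finitely generated over $\bbC$ and algebraically closed in $F$.
We may then extend the constants from $F_0$ to $F'(r)$, where $F'$ is a copy of $F$ and $r$ is a new indeterminate; we keep the names $F_0$ and $F$.
Let $\zeta^\circ=(z/r,w/r^2)$.
The affine curve over $F_0$ with generic point $\zeta^\circ$ now has an $F_0$-point $\eta$, coming from the copy of $\zeta$, such that $r$ and the entries of $\eta$ are algebraically independent over $\bbC$.

Choose a discrete valuation $\nu$ of $F_0$ that is trivial on $\bbC(\eta)$ and has $\nu(r)<0$, and let $\calO$ be its ring.
The special fiber of $\mathrm{Spec}\,\calO[\zeta^\circ]$ has pure dimension one and contains the reduction of $\eta$.
Choose a component through that point, and extend $\nu$ to a discrete valuation of $F$ centered on this component.
Then $\nu$ is trivial on $\bbC(\zeta^\circ)$, and some entry $\tau$ of $\zeta^\circ$ has transcendental residue over the residue field of $\calO$.

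Thus $\nu$ is the Gauss valuation on $F_0(\tau)$, and there $\partial=\dd/\dd\tau$ satisfies $\nu(\partial v)\geq\nu(v)$.
This inequality passes to the finite extension $F$.
Indeed, in residue characteristic zero, the completed extension is an unramified extension followed by a root of a uniformizer.
In particular $\partial u/u$ is integral, and $\partial\zeta^\circ$ is integral with nonzero reduction.

Multiply the rows of $Y$ by powers of $r$ as in Lemma~\ref{lem:basic}(ii).
Then $\partial Y=rMY$, where $M$ is integral and its reduction $\bar M$ is not nilpotent.
By induction $\partial^NY=r^NM_NY$, where $M_N$ is integral with reduction $\bar M^N\neq0$.
So $(\partial^NY)Y^{-1}$ has valuation $N\nu(r)\to-\infty$, the valuation of a matrix being the least valuation of an entry.
But this valuation is at least $\nu(Y)+\nu(Y^{-1})$, a contradiction.
\end{proof}

\section{The total variation distance between multivariate normal distributions}\label{sec:tv}

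\begin{theorem}[Total variation distance]\label{thm:tv}
Let $d\geq2$.
On no nonempty open subset of $\Theta$ is the total variation distance a superposition of order $d-1$ in the scale family, or of order $2d-1$ in the full family.
\end{theorem}

The total variation distance is $1-T$, where $T(t)=\int\min(p,q)$.
Let $\fV_K=\{\delta\in\fV:\delta\ell=0\}$.
This is the space of solutions of the $\calD$-module $\Omega_{U/K}$.
By Lemma~\ref{lem:inj}, the elements of $U$ killed by $\fV_K$ are exactly those of $\bar K$.
In view of Lemma~\ref{lem:sup}, Theorem~\ref{thm:tv} follows from the next statement, which holds at every $t^0\in\Theta$.

\begin{proposition}\label{prop:main}
Let $a^1,\dots,a^N$ be free tuples of length less than $n$.
Then $\delta T\neq0$ for some $\delta\in\fV_K\cap\fV_{a^1}\cap\dots\cap\fV_{a^N}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:inj} there is $Y\in\GL_n(U)$ with $D_jY=A(D_j)Y$ for all $j$. Put
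$$
\theta=Y^{-1}(\dd Y-AY).
$$
The entries of $\theta$ lie in $\calN$, and~\eqref{eq:A} gives $\dd\theta=-\theta\wedge\theta$.
By Cartan's formula $D_j\theta=0$.
So $\pi(\delta):=\theta(\delta)$ is a constant matrix for each $\delta\in\fV$.
Evaluating $\dd\theta=-\theta\wedge\theta$ on two variations shows that $\pi:\fV\to\mathfrak{gl}_n(\bbC)$ is a Lie homomorphism.
For $\delta\in\fV_K$ we simply have $\delta Y=Y\pi(\delta)$.

\begin{description}
\item[\underline{Step 1}.] \emph{The Lie algebras $\pi(\fV)$ and $\pi(\fV_K)$ act irreducibly on $\bbC^n$.}

The tuple $\zeta$ is free, and the derivation $\delta^\zeta$ of~\eqref{eq:deltaa} satisfies $\delta^\zeta Y=Y\pi(\delta)$.
Let $S\subset\bbC^n$ be stable under $\pi(\fV)$.
Then every $\delta^\zeta$ preserves the $U$-span of $YS$, and so kills each entry $u$ of its reduced echelon basis.
This says that the form $\dd u-\sum_l(\partial u/\partial\zeta_l)\,\dd\zeta_l\in\calN$ vanishes on $\fV$.
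By Lemma~\ref{lem:inj} the form is zero, so $u$ is algebraic over $\bbC(\zeta)$.
The annihilator of $YS$ is therefore defined over the algebraic closure of $\bbC(\zeta)$, and is stable under the connection in each variable $\zeta_l$.
By the chain rule it gives a $\nabla_x$-stable subspace of $H\otimes\bar K$.
Lemma~\ref{lem:irr}(ii) yields $S=0$ or $S=\bbC^n$.

An irreducible complex linear Lie algebra is the sum of a semisimple irreducible algebra and possibly the scalars.
Call this semisimple algebra $\fs$.
Since $D_j\ell\in K_0$, each $\delta\ell$ is a constant, so $[\fV,\fV]\subset\fV_K$.
Hence $\pi(\fV_K)\supset\fs$.

\item[\underline{Step 2}.] \emph{If $a$ is free of length less than $n$, then $\pi(\fV_K\cap\fV_a)\neq0$.}

Otherwise there is a constant matrix $\kappa$ with $\pi(\delta)=\kappa\,\delta\ell$ on $\fV_a$ and $\pi(\fV_a)=\bbC\kappa$.
By Lemma~\ref{lem:ideal}, $\bbC\kappa$ is an ideal of $\pi(\fV)$, so $\kappa$ is a scalar.
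Let $u=\lambda_1\cdots\lambda_d$.
The entries of $\theta-\kappa(\dd\ell-\frac12\dd u/u)I$ lie in $\calN$ and vanish on $\fV_a$.
By Lemma~\ref{lem:ideal} and~\eqref{eq:A},
$$
\dd Y=\Big(A(\zeta')-\frac\kappa2\frac{\dd u}{u}\Big)Y\quad\text{in }\Omega_{U/C_a},\qquad \zeta'=(z_1-\kappa\ell,\dots,z_d-\kappa\ell,w).
$$
The tuple $\zeta'$ is free of length $n$ by Lemma~\ref{lem:basic}(i).
So its entries are algebraically independent over $\bbC$, and one of them lies outside the algebraically closed field $C_a$.
Extend that entry to a transcendence basis of $F=C_a(t,\ell,Y)$ over $C_a$, and let $F_0$ be generated over $C_a$ by the other basis elements.
The displayed identity then holds in $\Omega_{F/F_0}$, contrary to Lemma~\ref{lem:curve}.

\item[\underline{Step 3}.] \emph{An extension of the system that contains $T$.}

Let $\hat H=H\oplus K\gamma\subset\tilde H$.
By~\eqref{eq:div}, $\nabla_j\gamma\in H$.
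So $U\otimes_K\hat H$ is a $\calD$-module, and its solution space $W$ has dimension $n+1$.
Let $W_0$ be the line of solutions that vanish on $H$; they are constant on $\gamma$.
The algebra $\fV_K$ acts on $W$ by $\hat\pi(\delta)\varphi=\delta\circ\varphi$.
It kills $W_0$, and acts on $W/W_0\cong\bbC^n$ through $\pi$.

For real $v$ we have $\min(1,e^v)=\frac1{2\pi \mathrm{i}}\int_{\mathrm{Re}\,\alpha=1/2}\gamma\,e^{\alpha v}\dd\alpha$.
Putting $v=\log(p/q)$ and integrating against $q$ gives
$$
T=\frac1{2\pi \mathrm{i}}\int\gamma\,\rho_\alpha\,\dd\alpha .
$$
Since $x>0$, both ends of the contour can be bent to the left, where $\rho_\alpha$ decays exponentially.
Along the bent contour, $\varphi_0([R])=\frac1{2\pi \mathrm{i}}\int R\rho_\alpha\,\dd\alpha$ defines an element of $W$ with $\varphi_0(\gamma)=T$.
The function $T$ is analytic and nonconstant on $\Theta$, so $\varphi_0\notin W_0$.

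\item[\underline{Step 4}.] \emph{$\hat\pi(\fV_K)$ contains $\ft:=\mathrm{Hom}(W/W_0,W_0)\subset\mathfrak{gl}(W)$.}

By Step~1, $\ft$ is an irreducible module under brackets with $\hat\pi(\fV_K)$.
So it suffices to exclude $\hat\pi(\fV_K)\cap\ft=0$.
In that case $\hat\pi(\fV_K)\cong\pi(\fV_K)$, with derived algebra $\fs$.
By Weyl's theorem, $W'=\fs W$ is a complement of $W_0$, and it is stable under $\fV_K$.

There is a unique $v\in U\otimes H$ with $\varphi(\gamma+v)=0$ for all $\varphi\in W'$.
Applying $D_j$ to these equations gives $\nabla_j(\gamma+v)=0$.
Applying $\delta\in\fV_K$ shows that $\delta$ kills the coordinates of $v$, so they lie in $\bar K$.
Averaging over the conjugates of $v$, we obtain $\hat\gamma\in\gamma+H$ with $\nabla_j\hat\gamma=0$ for all $j$.

Since $\nabla_x(\nabla_x-1)\gamma=-[1]$, the element $\nabla_x(\nabla_x-1)\hat\gamma$ lies in $H$.
It is killed by all $\nabla_j$, so evaluation at it is a $\fV_K$-invariant linear form on $W/W_0$.
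By Step~1 it is zero.
Hence $\hat\gamma$ and $\nabla_x\hat\gamma$ span a $\nabla_x$-stable subspace of $\tilde H$, of dimension at most two.
By Lemma~\ref{lem:irr}(i) this subspace contains $H\oplus K\hat\gamma$, of dimension $n+1\geq3$.
This is a contradiction.

\item[\underline{Step 5}.] \emph{Commutators.}

Let $\fJ_i=\fV_K\cap\fV_{a^1}\cap\dots\cap\fV_{a^i}$.
We show by induction that $\hat\pi(\fJ_i)\supset\ft$, the case $i=0$ being Step~4.
By Lemma~\ref{lem:ideal}, $\fJ_i$ contains $[\fV_K\cap\fV_{a^i},\fJ_{i-1}]$.
So $\hat\pi(\fJ_i)$ contains $[\hat\pi(\fV_K\cap\fV_{a^i}),\ft]$.
This is a submodule of $\ft$, nonzero by Step~2, hence equal to $\ft$.

As $\varphi_0\notin W_0$, some $\delta\in\fJ_N$ sends $\varphi_0$ to a nonzero element of $W_0$.
Evaluating at $\gamma$ gives $\delta T\neq0$.\qedhere
\end{description}
\end{proof}

\begin{remark}
The condition $d\geq2$ is needed: for $d=1$ the total variation distance is a combination of values of the normal distribution function.
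Correspondingly, the trace in the proof of Lemma~\ref{lem:irr} vanishes for $d=1$ and $n=2$.
The exponent $1/2$ in~\eqref{eq:rho} is also essential.
For centered circular complex normal distributions it becomes $1$, and the contour integral for $T$ is a finite sum of elementary residues.
\end{remark}

\section{The $f$-divergences with a power-logarithmic generator expansion}\label{sec:f}

\subsection{A dichotomy}

\begin{assumption}\label{ass:f}
(i) As $u\to\infty$, the convex generator $f$ has an asymptotic expansion
$$
f(u)\sim\sum_{j\geq0}u^{1-\alpha_j}\,Q_j(\log u).
$$
Here the $Q_j$ are nonzero polynomials, and the real sequence $\alpha_0<\alpha_1<\cdots$ is finite or tends to $+\infty$.
The expansion means that for every $B$, all sufficiently long partial sums differ from $f(u)$ by $O(u^{-B})$.\\
(ii) The function $f$ is real-analytic on $(0,\infty)$ and equals the sum of this expansion for large $u$.
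\end{assumption}

All generators in Table~\ref{tab:main} except that of the total variation distance satisfy (i) and (ii).

\begin{theorem}[Dichotomy]\label{thm:f}
Let $d\geq2$, with $n=d$ in the scale family and $n=2d$ in the full family.
If Assumption~\ref{ass:f}(i) holds with infinitely many terms, then $E_f$ is not a superposition of order $n-1$ on any nonempty open subset of $\Theta$.

Under Assumption~\ref{ass:f}(i) and (ii), the following are equivalent on any nonempty open set $O\subset\Theta$ where $E_f$ is finite:
\begin{enumerate}
\item[(a)] $E_f$ is a superposition of order $n-1$;
\item[(b)] $E_f$ is a superposition of order $1$;
\item[(c)] $f$ is a finite linear combination of functions $u^\beta(\log u)^l$, with $\beta\in\bbR$ and $l\in\{0,1,2,\dots\}$.
\end{enumerate}
\end{theorem}

We first transfer Proposition~\ref{prop:main} to other divergences.
This step needs no assumption on the convex generator.

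\begin{proposition}\label{prop:DA}
Let $f$ be any convex generator.
If $E_f$ is a superposition of order $n-1$ near $t^0\in\Theta$, then the partial derivatives of $E_f$ generate a subfield of $U$ of finite transcendence degree over $\bbC$.
\end{proposition}

\begin{proof}
Make $U[\alpha,1/P]$ a $\calD$-module through the $\nabla_j$, and let $\mathcal{A}$ be the annihilator of $1$.

\begin{description}
\item[\underline{Step 1}.] \emph{$\mathcal{A}$ annihilates $E_f$ and $T$.}

By~\eqref{eq:div}, $\mathcal{A}$ is spanned over $U$ by operators $L$ with coefficients in $\bbC[t]$, and these satisfy $L\rho_\alpha=0$ for all $\alpha$.
Adding a multiple of $u-1$, we may assume $f\geq0$.
Let $g(v)=e^vf(e^{-v})$, and let $k_t$ be the density of $\log(p/q)$ under $q$.
Then $E_f(t)=\int g\,k_t$, and the characteristic function of $k_t$ is $\tau\mapsto\rho_{\mathrm{i}\tau}(t)$.
For a test function $\psi$ supported near $t^0$, the integrable function $v\mapsto\int k_t(v)\,L^*\psi(t)\,\dd t$ has zero Fourier transform, where $L^*$ is the formal transpose of $L$.
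So it vanishes.
As $E_f$ is locally bounded, Fubini's theorem gives $\int E_f\,L^*\psi=0$, that is, $LE_f=0$.
The same proof applies to $T$, with $g(v)=\min(1,e^v)$.

\item[\underline{Step 2}.] \emph{Every nonzero submodule of $U[\alpha,1/P]$ has finite codimension.}

For $i\leq d$, let $\nabla_{(i)}$ be the operator attached to $\partial/\partial\lambda_i$ in the scale family, and to $\partial/\partial m_i$ in the full family.
We count a zero as a pole of negative order.
Then $\nabla_{(i)}$ raises the pole order at $\infty$ by exactly one, and does not raise it at $-b_l$ for $l\neq i$.
It also raises the pole order at $-b_i$ by exactly one.
Indeed it multiplies a leading term $(\alpha+b_i)^j$ by $b_i^2(\frac12-j)/(\alpha+b_i)$ in the scale family, and by $b_i(1+b_i)/(\alpha+b_i)$ in the full family.

Let $R\neq0$ belong to the submodule. For $N\geq2$ consider the $d+1$ functions
$$
\nabla_{(1)}^NR,\ \dots,\ \nabla_{(d)}^NR,\qquad \nabla_{(1)}^{N-1}\nabla_{(2)}R .
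$$
The pole order has increased by the full amount $N$ exactly at $-b_i$ and $\infty$ for the $i$-th function, and only at $\infty$ for the last.
So for $2\leq N\leq N'$ we get $(d+1)(N'-1)$ linearly independent functions.
They lie in the space of functions with poles of order at most $N'+o$ at these $d+1$ points, where $o\geq0$ depends only on $R$.
That space has dimension $(d+1)(N'+o)+1$, so the codimension is bounded independently of $N'$.

\item[\underline{Step 3}.] \emph{Conclusion.}

Let $\mathcal{B}$ be the annihilator of $\dd E_f\in\Omega_{U/K}$.
It contains $\mathcal{A}$ by Step~1, because operators with coefficients in $\bbC[t]$ commute with $\dd$.

Suppose that $\mathcal{B}=\mathcal{A}$.
Then $L\,\dd E_f\mapsto LT$ is a well-defined solution of $\calD\,\dd E_f$.
By Lemma~\ref{lem:inj} it extends to some $\delta_0\in\fV_K$, with $\delta_0E_f=T$.
By Lemma~\ref{lem:sup}, $E_f$ is killed by an ideal $\fJ=\fV_K\cap\fV_{a^1}\cap\dots\cap\fV_{a^N}$ of $\fV_K$, with tuples of length less than $n$.
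For all $\delta\in\fJ$ we get
$$
\delta T=[\delta,\delta_0]E_f+\delta_0\delta E_f=0,
$$
contrary to Proposition~\ref{prop:main}.

So $\mathcal{B}\cdot1$ is a nonzero submodule, and $\calD/\mathcal{B}\cong(\calD\cdot1)/(\mathcal{B}\cdot1)$ has finite dimension by Step~2.
Thus the differentials of all derivatives of $E_f$ span a finite-dimensional subspace of $\Omega_{U/K}$.
Since $K$ has finite transcendence degree over $\bbC$, the claim follows.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
Let $E_f$ be finite on an open set $O$.
With $g(v)=e^vf(e^{-v})$, completing the square gives
\begin{equation}\label{eq:Ef}
E_f=\pi^{-d/2}e^{-h}\sqrt{b_1\cdots b_d}\int_{\bbR^d}g(x-\|y\|^2)\prod_ie^{-b_iy_i^2}\cosh(2\sqrt{c_i}\,y_i)\,\dd y .
\end{equation}
As $v\to-\infty$ we have $g(v)\sim\sum_je^{\alpha_jv}Q_j(-v)$.
Finiteness on an open set forces $b_i+\alpha_0>0$ there.
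The $j$-th term of the expansion contributes to~\eqref{eq:Ef} the elementary function
$$
E_j=Q_j(-\partial/\partial\alpha)\,\rho_\alpha\big|_{\alpha=\alpha_j}.
$$
This proves that (c) implies (b), and (b) clearly implies (a).
Under Assumption~\ref{ass:f}(ii), a terminating expansion gives (c) by analytic continuation.
It remains to show that (a) is impossible when the expansion is infinite.
Suppose that (a) holds, and fix $t^0\in O$.

\begin{description}
\item[\underline{Step 1}.] \emph{A differential equation on a curve.}

Let $\xi=\lambda_1\partial/\partial\lambda_1-\lambda_2\partial/\partial\lambda_2$.
By Proposition~\ref{prop:DA} there is a nonzero complex polynomial $\Psi$ with
\begin{equation}\label{eq:ADE}
\Psi(E_f,\xi E_f,\dots,\xi^NE_f)=0
\end{equation}
as a Taylor series at $t^0$.
On the integral curve of $\xi$ through $t^0$, the product $\lambda_1\lambda_2=\beta>1$ and the other coordinates are constant, and hence so is $x$.
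We use $b=b_1$ as parameter, so that $b_2=(b+1)/((\beta-1)b-1)$ and $\xi$ is a rational vector field.

Given $B>0$, choose $M$ so large that the remainder of $g$ after $M$ terms is $O(e^{Bv})$.
By~\eqref{eq:Ef}, on the curve,
$$
E_f=\sum_{j<M}E_j+\sqrt{b_1b_2}\cdot\big(\text{a holomorphic function on }\Delta_B\big),
$$
where $\Delta_B=\{b\in\bbC:\ \mathrm{Re}\,b>-B,\ \mathrm{Re}\,b_2>-B\}$.
For large $B$ this is a half-plane with a small closed disc removed, so it is connected.
Thus $E_f$ is analytic on the curve, and~\eqref{eq:ADE} holds for all its analytic continuations.

\item[\underline{Step 2}.] \emph{Changes of sign.}

Each $E_j$ is the square root of a rational function of $b$ times a single-valued function.
Its branch points in $\Delta_B$ are among the zeros of $b_1$, $b_2$, $b_1+\alpha_j$ and $b_2+\alpha_j$.
At the points $b=-\alpha_j$, the values of $b_2$ are distinct and tend to $1/(\beta-1)>0$, while only finitely many $\alpha_l$ are negative.
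So there is $j_0$ such that for $j\geq j_0$ we have $\alpha_j>1$, and none of $b_2$ and the $b_2+\alpha_l$ vanishes at $b=-\alpha_j$.
For these $j$, the function $E_j$ is not identically zero on the curve, since the top-degree term of $Q_j$ gives its strongest singularity at $-\alpha_j$.

Let $S$ be a finite set of indices $j\geq j_0$, and take $B$ and $M$ large.
Continue $E_f$ along a loop in $\Delta_B$ that winds once around $-\alpha_j$ for each $j\in S$, and not around the other branch points or the removed disc.
The result is $E_f-2\sum_{j\in S}E_j$, which therefore satisfies~\eqref{eq:ADE}.
Since their signs can be changed separately, the $E_j$ with $j\geq j_0$ are linearly independent.

\item[\underline{Step 3}.] \emph{Contradiction.}

Choose a point of the curve near $t^0$ at which none of the countably many Wronskians of $N+1$ of these functions vanishes.
Let $v$ and $v_j$ in $\bbC^{N+1}$ be the vectors of $\xi$-derivatives of $E_f$ and $E_j$ at that point.
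Any $N+1$ of the $v_j$ form a basis, and $\Psi(v-2\sum_{j\in S}v_j)=0$ for every finite $S$.
Let $e\geq1$ be the degree of $\Psi$.
Taking $e$-fold finite differences shows that the polarization of the top-degree part of $\Psi$ vanishes at $(v_{j_1},\dots,v_{j_e})$ whenever the indices are distinct.
Let the $e$ arguments run through $e$ disjoint bases.
Then the top-degree part of $\Psi$ is zero, a contradiction.\qedhere
\end{description}
\end{proof}

\subsection{Examples and exact comparisons}

\begin{itemize}
\item For the Jensen-Shannon divergence and $u>1$,
$$
2f(u)=u\log2+(\log2-1-\log u)+\sum_{j\geq1}\frac{(-1)^j}{j(j+1)}\,u^{-j}.
$$
The expansion is infinite, so $d$ and $2d$ variables are needed.
\item The same holds for the Le Cam divergence, with $f(u)=u-3+4/(u+1)$, and for $f(u)=|u-1|^\beta$ with non-integer $\beta>1$.
Only Assumption~\ref{ass:f}(i) is used here.
\item The Kullback-Leibler, Jeffreys, Hellinger, $\chi^2$ and $\alpha$-divergences fall under case (c), and $\sum_jE_j$ is their usual closed form.
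\end{itemize}

In a location family, the Mahalanobis distance determines every $f$-divergence.
There is no counterpart in the other two cases.

\begin{corollary}\label{cor:compare}
Let $d\geq2$, and let $E$ be the total variation distance or the Jensen-Shannon divergence.
Let $S_1,\dots,S_{n-1}$ be superpositions of order $n-1$ on a nonempty open set $O\subset\Theta$.
Then there are $t,t'\in O$ with $S_i(t)=S_i(t')$ for all $i$ and $E(t)\neq E(t')$.
In particular, no superposition of order $n-1$ ranks pairs of distributions exactly as $E$ does.
\end{corollary}

\begin{proof}
Otherwise the smooth function $E$ is constant on the fibers of $S=(S_1,\dots,S_{n-1})$.
On a small open set where $S$ has constant rank, the rank theorem gives $E=\phi(S_1,\dots,S_{n-1})$ with $\phi$ smooth.
This contradicts Theorem~\ref{thm:tv} or Theorem~\ref{thm:f}.
\end{proof}

For example, in the scale family neither divergence is determined by $d-1$ separable spectral statistics $\sum_i\phi_l(\lambda_i)$, whatever the smooth functions $\phi_l$.

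\begin{remark}
We have not classified all convex generators.
For those covered by neither Theorem~\ref{thm:tv} nor Theorem~\ref{thm:f}, we prove only the necessary condition of Proposition~\ref{prop:DA}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AliSilvey} S.~M. Ali and S.~D. Silvey. A general class of coefficients of divergence of one distribution from another. \emph{J. Roy. Statist. Soc. Ser. B}, 28:131--142, 1966.

\bibitem{Ax} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.

\bibitem{Bel07} V.~K. Beloshapka. Analytic complexity of functions of two variables. \emph{Russ. J. Math. Phys.}, 14:243--249, 2007.

\bibitem{Bel26} V.~K. Beloshapka. Analytic complexity of solutions of linear PDE systems with constant coefficients. arXiv:2611.41439, 2026.

\bibitem{BFS} A.~Bhattacharyya, W.~Feng, and P.~Srivastava. Approximating the total variation distance between Gaussians. In \emph{AISTATS}, 2025.

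\bibitem{BCFN} D.~Bl\'azquez-Sanz, G.~Casale, J.~Freitag, and J.~Nagloo. A differential approach to Ax-Schanuel, I. arXiv:2102.03384.

\bibitem{Csiszar} I.~Csisz\'ar. Eine informationstheoretische Ungleichung und ihre Anwendung auf den Beweis der Ergodizit\"at von Markoffschen Ketten. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, 8:85--108, 1963.

\bibitem{DMR} L.~Devroye, A.~Mehrabian, and T.~Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

\bibitem{Katz} N.~M. Katz. \emph{Exponential Sums and Differential Equations}. Princeton University Press, 1990.

\bibitem{Kolchin} E.~R. Kolchin. Constrained extensions of differential fields. \emph{Adv. Math.}, 12:141--170, 1974.

\bibitem{Kolmogorov} A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114:953--956, 1957.

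\bibitem{McGrail} T.~McGrail. The model theory of differential fields with finitely many commuting derivations. \emph{J. Symbolic Logic}, 65:885--913, 2000.

\bibitem{MinhNielsen} H.~Q. Minh and F.~Nielsen. Geometric Jensen-Shannon divergence between Gaussian measures on Hilbert space. arXiv:2506.10494, 2025.

\bibitem{Nakayama} H.~Nakayama, K.~Nishiyama, M.~Noro, K.~Ohara, T.~Sei, N.~Takayama, and A.~Takemura. Holonomic gradient descent and its application to the Fisher-Bingham integral. \emph{Adv. in Appl. Math.}, 47:639--658, 2011.

\bibitem{NO22} F.~Nielsen and K.~Okamura. On the $f$-divergences between densities of a multivariate location or scale family. arXiv:2204.10952, 2022.

\bibitem{NO26} F.~Nielsen and K.~Okamura. Group invariance of $f$-divergences and the Fisher-Rao distance. arXiv:2606.25790, 2026.

\bibitem{Ostrowski} A.~Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Math. Z.}, 8:241--298, 1920.

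\bibitem{vdPS} M.~van~der Put and M.~F. Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.

\bibitem{SeiKume} T.~Sei and A.~Kume. Calculating the normalising constant of the Bingham distribution on the sphere using the holonomic gradient method. arXiv:1304.7973.

\bibitem{Stepanova} M.~A. Stepanova. Analytic complexity of differential algebraic functions. \emph{Sb. Math.}, 210:1774--1787, 2019.

\bibitem{VH} A.~G. Vitushkin and G.~M. Henkin. Linear superpositions of functions. \emph{Russian Math. Surveys}, 22(1):77--125, 1967.

\bibitem{Wilkie} A.~J. Wilkie. Some local definability theory for holomorphic functions. In \emph{Model Theory with Applications to Algebra and Analysis, Vol.~1}. Cambridge University Press, 2008.

\end{thebibliography}

\end{document}
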